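# LOW-MEMORY APPROXIMATE PSEUDOINVERSES FOR SPARSE LEAST SQUARES PROBLEMS WITH INTEGER DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a general sparse least squares problem $\min\|b-Ax\|_2$ with $n$ unknowns, a complete factorization may need storage and work per right-hand side of order $n^2$, while an incomplete one does not guarantee fast convergence. We consider integer data and exact matrix-vector products, with $A\in\mathbf Z^{m\times n}$, $m\ge n$, of any rank and sparsity pattern. The word length is logarithmic in the dimensions, the entries, the condition number, and the reciprocal of the tolerance. For every $1\le s\le n$, we give a randomized setup which uses $\tilde O(n)$ products with $A$ and $A^{\mathrm T}$ and stores $\tilde O(ns)$ words. With probability at least $4/5$, the pseudoinverse solution for every right-hand side can then be approximated with $O(n/s)$ products. Suppose that $A$ has $\tilde O(n)$ rows and nonzeros and that the word length is polylogarithmic. Then, after $\tilde O(n^2)$ bit operations and with $\tilde O(n^{3/2})$ bits of memory, each right-hand side costs $O(n^{1.63})$ bit operations using fast matrix multiplication. A second setup, which takes polynomial time, lowers this cost to $\tilde O(n^{3/2})$ without fast matrix multiplication.

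**Key words.** least squares problems, preconditioner, pseudoinverse, sparse matrix, bit complexity, $p$-adic lifting

**AMS subject classifications.** 65F08, 65F20, 65F50, 65Y20, 68W30

## 1. Introduction.

We study the least squares problem

$$\min_{x\in\mathbf R^n}\|b-Ax\|_2, \tag{1.1}$$

where the $m\times n$ matrix $A$ is large and sparse, and right-hand sides $b$ are presented one at a time. The rank and sparsity pattern of $A$ are arbitrary. We seek the pseudoinverse solution $A^\dagger b$, and write $\kappa(A)=\|A\|_2\|A^\dagger\|_2$. We take $m\ge n$ until section 6.2.

Throughout, $A\ne0$ and $b$ have integer entries, as floating-point data do after scaling by a power of two. An integer $w\ge8$ is given such that

$$\Omega:=2^w\ge\max\{m,\ n,\ \|A\|_2,\ \|b\|_2,\ \kappa(A),\ 1/\varepsilon\}. \tag{1.2}$$

We call $x$ an *$\varepsilon$-solution* if

$$\|x-A^\dagger b\|_2\le\varepsilon\|A^\dagger b\|_2,\qquad \|A(x-A^\dagger b)\|_2\le\varepsilon\|AA^\dagger b\|_2 . \tag{1.3}$$

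A *word* is an integer of $O(w)$ bits. A *product* is the exact multiplication of $A$ or $A^{\mathrm T}$ by a vector of words. Other work is counted in bit operations, using fast integer arithmetic, and $\tilde O$ hides powers of $\log(mnw)$. By the *sparse case* we mean that $A$ has $\tilde O(n)$ rows and nonzeros and that $w$ is bounded by a power of $\log n$. This admits every polynomial condition number.

The usual direct approach is to store a triangular factor of $A^{\mathrm T}A$. For general sparse patterns the fill is of order $n^2$ under every ordering [17], and so is the work for each $b$. Preconditioners obtained by sketching [2] also keep a dense factor of order $n$.

The CGLS method needs little memory and ends within $n$ steps in exact arithmetic, but this bound is lost in finite precision; see, e.g., [20]. Hayami, Yin, and Ito [11] applied GMRES to $AB$ or $BA$ for a matrix $B\in\mathbf R^{n\times m}$. They took $B=CA^{\mathrm T}$ with $C$ from the robust incomplete factorization (RIF) [4], and found this faster than CGLS with the same preconditioner on ill-conditioned problems. Since GMRES stores one vector per step, the approach depends on having a $B$ which is both small and close to $A^\dagger$ [11, sections 5 and 6.3]. This raises the question of whether every sparse problem has such a $B$.

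Over large finite fields, Eberly et al. [8] represent the inverse of a sparse matrix so that it can be applied in $\tilde O(n^{3/2})$ field operations. Peng and Vempala [22] and Nie [21] developed a numerical counterpart, which solves a sparse system in $O(n^{2.28})$ bit operations. With block size $s$, however, it uses about $ns$ numbers of about $n/s$ words each, so its size is quadratic for every $s$. Liu, Nguyen, and Yang [18] use nearly linear memory and $\tilde O(n^3)$ bit operations, with no assumption on the condition number.

Another approach is Dixon's lifting [7]. For a large integer $P$, the regularized matrix $\mathrm I+PA^{\mathrm T}A$ is the identity modulo $P$. Lifting then needs no modular inverse, and costs $\tilde O(n^2)$ bit operations for each $b$ in the sparse case. We attribute this device, from memory, to Kelner [14], and claim no credit for it. We know of no earlier method which attains $O(n^{2-\delta})$ bit operations per right-hand side throughout the sparse case for some $\delta>0$, even after unlimited setup.

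In this paper, we answer the question affirmatively for integer data, with a $B$ that is applied by an inner iteration in exact integer arithmetic. Under (1.2), each of the following holds with probability at least $4/5$, simultaneously for all $b$.

- For any $1\le s\le n$, a setup with $\tilde O(n)$ products stores $\tilde O(ns)$ words, after which an $\varepsilon$-solution takes $O(n/s)$ products. In the sparse case with $s=\lceil\sqrt n\rceil$, the setup costs $\tilde O(n^2)$ bit operations, and each $b$ costs $O(n^{1.63})$ using fast matrix multiplication (Theorem 6.1).
- In the sparse case, a polynomial-time setup reduces both the storage and the work for each $b$ to $\tilde O(n^{3/2})$ (Theorem 6.2). These are the costs of a factored band matrix of bandwidth $\sqrt n$.

We do not prove that these bounds are optimal.

The idea is as follows. Lifting takes order $n$ steps because the exact solution has a denominator of order $n$ words. We change the scaled right-hand side by a relatively tiny vector so that the solution becomes an *integer* vector, with only $O(n/s)$ words per entry. Finding this change is a computation in a finite abelian group, and $\tilde O(ns)$ stored words suffice to perform it.

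Several ingredients have precedents. Block projections and baby-step/giant-step evaluation appear in [12], and jumps within a $p$-adic expansion in [23]. Invariant factors under random perturbations are studied in [9], and short representatives from radix expansions in [19]. Section 5.2 combines the argument of Alon and Roichman [1] with a two-layer construction like that of [10].

Section 2 reviews lifting. Section 3 defines $B$ and the inner iteration, and gives a sufficient condition on an auxiliary matrix $U$. Section 4 analyzes the group, and section 5 gives two choices of $U$. Section 6 derives the memory and work and compares them with RIF. Section 7 contains conclusions.

## 2. The lifting method.

Let $P=2^p\ge8$ with $p=O(w)$. Let $M,E\in\mathbf Z^{n\times n}$ satisfy

$$M=M^{\mathrm T}\succeq\mathrm I,\qquad\|M\|_\infty\le P^2,\qquad M\equiv E \pmod P,\qquad E\equiv\mathrm I\pmod 2, \tag{2.1}$$

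where $E$ has half-bandwidth $\ell=O(\log(nw))$. The leading minors of $E$ are odd, so $E$ has a banded LU factorization modulo $P$. Computing or applying it costs $\tilde O(nw)$. Also, $\det M$ is odd and at most $P^{2n}$.

The following form of Dixon's method [7] takes a right-hand side $\sum_tP^te_t$, where each $e_t$ is a vector of words.

**Method 2.1** (lifting, $T$ steps).

1. $r_0=0$
2. *for* $t=0,1,\dots,T-1$
3. $\quad\xi_t=E^{-1}(r_t+e_t)\bmod P$, with entries in $\{0,\dots,P-1\}$
4. $\quad r_{t+1}=(r_t+e_t-M\xi_t)/P$
5. *endfor*

LEMMA 2.1. *The vectors $r_t$ are integral, $\|r_t\|_\infty\le2P^2+\max_j\|e_j\|_\infty$, and*

$$\sum_{t<T}P^te_t=Mz+P^Tr_T,\qquad\text{where}\quad z=\sum_{t<T}P^t\xi_t. \tag{2.2}$$

*Proof.* The division in line 4 is exact since $M\equiv E\pmod P$. The bound follows by induction from $\|r_{t+1}\|_\infty\le(\|r_t\|_\infty+\|e_t\|_\infty)/P+P^2$. Multiplying line 4 by $P^{t+1}$ and summing gives (2.2). ∎

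Thus $z$ is the solution modulo $P^T$. Its digits $\xi_t$ appear one at a time and need not be kept. We often use the fact that an integer of absolute value less than $P^T/2$ equals its *symmetric residue* modulo $P^T$.

## 3. Solution of least squares problems using lifting.

### 3.1. The matrix B.

Let

$$P=\Omega^{20},\quad p=20w,\quad K=\Omega^{11}+1,\quad\rho=100n^2p,\quad\ell=\lceil25\ln(100n\rho)\rceil .$$

Let $F$ be a symmetric matrix of half-bandwidth $\ell$ whose entries $F_{ij}$, $0\le j-i\le\ell$, are independent and uniform on $\{0,\dots,\rho-1\}$. Define

$$E=K\mathrm I+2F,\qquad M=E+PA^{\mathrm T}A,\qquad B=PM^{-1}A^{\mathrm T}. \tag{3.1}$$

The purpose of $F$ will appear in section 4.

We have $\|2F\|_2\le\|2F\|_\infty\le2n\rho\le\Omega^5$, so (2.1) holds for every $F$. A step of Method 2.1 takes two products and $\tilde O(nw)$ further bit operations. Note that $B=CA^{\mathrm T}$ with $C$ symmetric positive definite, which is the class analyzed in [11].

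LEMMA 3.1. $\|B-A^\dagger\|_2\le4\Omega^{-5}$.

*Proof.* Since $\|A\|_2\ge1$, we have $\|A^\dagger\|_2\le\Omega$. Let $b$ be any real vector, $x_*=A^\dagger b$, and $M_0=K\mathrm I+PA^{\mathrm T}A$. From $A^{\mathrm T}Ax_*=A^{\mathrm T}b$,

$$Bb-x_*=-M^{-1}Ex_*=-(\mathrm I+2M_0^{-1}F)^{-1}\left(KM_0^{-1}x_*+2M_0^{-1}Fx_*\right).$$

Here $\|2M_0^{-1}F\|_2\le\Omega^{-6}$. Since $x_*\in\mathcal R(A^{\mathrm T})$, we also have

$$\|KM_0^{-1}x_*\|_2\le(K\Omega^2/P)\|x_*\|_2\le\Omega^{-6}\|x_*\|_2 .$$

Hence $\|Bb-x_*\|_2\le4\Omega^{-6}\|x_*\|_2\le4\Omega^{-5}\|b\|_2$. ∎

Thus one application of $B$ is enough, and no outer Krylov basis has to be stored. The task is to apply $B$ cheaply.

### 3.2. The corrected lifting method.

For $u,v\in\mathbf Z^n$, write $u\sim v$ if $u-v\in M\mathbf Z^n$.

A *corrector* consists of a matrix $U\in\mathbf Z^{n\times d}$, integers $T\ge1$ and $\tau\ge3$, and a procedure with the following property. Let $c\in\mathbf Z^n$ with $\|c\|_1\le P$, and let $z$ be the result of $T$ lifting steps on $c$. Given $U^{\mathrm T}z$, the procedure returns $y\in\mathbf Z^d$ such that

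$$Uy\sim P^\tau c,\qquad\|Uy\|_2\le P^{\tau-3}. \tag{3.2}$$

This leads to the following algorithm.

**Method 3.1** (corrected lifting).

1. $c=A^{\mathrm T}b$. If $c=0$, return $x=0$.
2. Perform $T$ lifting steps on $c$, and form $U^{\mathrm T}z$.
3. Obtain $y$ from the corrector.
4. Perform $\tau+2$ lifting steps on $P^\tau c-Uy$, keeping the last five digits.
5. Let $v$ be the symmetric residue of $\sum_{t=0}^4P^t\xi_{\tau-3+t}$ modulo $P^5$.
6. Return $x=P^{-2}v$.

THEOREM 3.2. *Given a corrector, lines 2 to 6 yield $\|x-PM^{-1}c\|_\infty\le2P^{-2}$ for every $c\in\mathbf Z^n$ with $\|c\|_1\le P$. Under (1.2), Method 3.1 returns an $\varepsilon$-solution.*

*Proof.* By (3.2), $X=M^{-1}(P^\tau c-Uy)$ is an integer vector. Since $M\succeq\mathrm I$,

$$\|P^{-\tau}X-M^{-1}c\|_2\le P^{-3},\qquad\|X\|_\infty\le2P^{\tau+1}.$$

By (2.2), line 4 produces the digits of $X$ modulo $P^{\tau+2}$. Hence $v\equiv\lfloor X/P^{\tau-3}\rfloor\pmod{P^5}$, with the floor taken entrywise. The entries of this floor have absolute value at most $2P^4<P^5/2$, so the congruence is an equality. The first claim follows.

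If $A^{\mathrm T}b=0$, then $A^\dagger b=0$. Otherwise $c=A^{\mathrm T}b$ satisfies $\|c\|_1\le P$, and Lemma 3.1 gives $\|x-A^\dagger b\|_2\le5\Omega^{-4}$. Since $A^{\mathrm T}b=A^{\mathrm T}AA^\dagger b$ is a nonzero integer vector, $\|AA^\dagger b\|_2\ge\Omega^{-1}$ and $\|A^\dagger b\|_2\ge\Omega^{-2}$. Both relative errors in (1.3) are therefore at most $5\Omega^{-2}\le\varepsilon$. ∎

Method 3.1 takes $O(T+\tau)$ products. It remains to find small correctors with small $T$ and $\tau$.

## 4. Analysis of the quotient group.

The classes of $\sim$ form the group $G=\mathbf Z^n/M\mathbf Z^n$, of order $\det M\le P^{2n}$. Let $\Theta=M^{-1}\mathbf Z^n/\mathbf Z^n$, which is isomorphic to $G$. The homomorphisms $G\to\mathbf R/\mathbf Z$ are the maps $u\mapsto\theta^{\mathrm T}u$ with $\theta\in\Theta$. Hence vectors $g_i$ generate $G$ if and only if, for all $v\in\mathbf Z^n$,

$$g_i^{\mathrm T}M^{-1}v\in\mathbf Z\ \text{ for all } i\quad\Longrightarrow\quad v\sim0. \tag{4.1}$$

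Without $F$, the group might need $n$ generators. We show that $\ell$ are enough with high probability, whatever $A$ is.

LEMMA 4.1. *With probability at least $0.96$, the nullity of $M$ modulo $q$ is at most $\ell$ for every prime $q$, and at most $1$ for every prime $q\ge\rho$.*

*Proof.* The nullity modulo 2 is zero.

*Primes $q\ge\rho$.* Let $M_i$ be the leading submatrix of order $i$. Suppose that $M$ has nullity at least 2 modulo $q$, and let $i$ be the first index for which $M_i$ does. Then $q$ divides $\det M_{i-1}$, and $M_i$ and $M_{i-1}$ have the same rank modulo $q$.

Condition on all entries of $M_i$ except the last diagonal one. At most one residue of that entry gives equal ranks. Indeed, two such residues would put the last unit vector in the span of the first $i-1$ columns of $M_i$, and these columns would then have larger rank than $M_{i-1}$. Thus at most one value of $F_{ii}$ gives equal ranks. Since $1\le\det M_{i-1}\le P^{2n}$, at most $2np$ primes need to be considered. Summing over $i$ bounds the failure probability by $2n^2p/\rho=0.02$.

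*Odd primes $q<\rho$.* We may assume $n>\ell$. Fix $q$ and work modulo $q$. A random entry takes any given residue with probability at most $1/3+1/\rho\le0.35$.

Reveal rows $i=1,\dots,n-\ell$ in order. Call columns $i+1,\dots,i+\ell$ the *window* of step $i$. The entries of row $i$ in its window are independent of all earlier rows. Call a column *free* if it contains no pivot yet. Column $i+\ell$ is always free at step $i$.

At step $i$, eliminate the entries of row $i$ in the pivot columns, using the earlier rows that have pivots. Take as the new pivot the first nonzero reduced entry in a free column of the window, if there is one. Conditionally on the earlier rows and on the other entries of row $i$, the reduced entries in these free columns are independent. Each vanishes with probability at most $0.35$.

Call a step *bad* if the reduced entry in the first free column of its window vanishes. By comparison with a binomial variable and Hoeffding's inequality, the following holds except with probability $ne^{-0.045\ell}$: any $\ell$ or fewer consecutive steps include fewer than $\ell/2$ bad ones.

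On this event, we claim that every window has at least $\ell/2$ free columns at the start of its step. The first window has $\ell$. In passing from step $i$ to step $i+1$ there are two cases.

- Column $i+1$ contains a pivot after step $i$. Then at most one free column has been lost and one enters, so the number does not decrease.
- Column $i+1$ is still free. It was in the window of each step $j$ with $i-\ell<j\le i$, so each such step which is not bad has its pivot in a column $\le i$. Any pivots of earlier steps also lie in columns $\le i$. The next window therefore contains fewer than $\ell/2$ pivots.

This proves the claim. A step with at least $\ell/2$ free columns has no pivot with conditional probability at most $0.35^{\ell/2}$. Hence all $n-\ell$ rows receive pivots, and are linearly independent, except with probability $2ne^{-0.045\ell}$. Summing over $q<\rho$ gives at most $2n\rho e^{-0.045\ell}\le0.02$. ∎

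From here to the end of section 5, assume that the conclusion of Lemma 4.1 holds. The nullity modulo $q$ is the dimension of $G/qG$, so $G$ is a sum of at most $\ell$ cyclic groups. In particular, for every positive integer $q$,

$$\#\{\theta\in\Theta: q\theta=0\}\le q^\ell. \tag{4.2}$$

LEMMA 4.2. *Let $f=2\ell+8$, and let $g_1,\dots,g_f$ be independent and uniform on $\{0,\dots,P-1\}^n$. They generate $G$ with probability at least $0.94$.*

*Proof.* Otherwise, for some prime $q\mid\det M$, a nonzero linear functional on $G/qG$ vanishes on all $g_i$. A fixed functional vanishes on $g_i$ with probability at most $1/q+1/P$.

For $3\le q<\rho$, this is at most $q^{-1/2}$, and there are at most $q^\ell$ functionals. These primes contribute at most $\sum_{q\ge3}q^{-4}<0.02$. For $q\ge\rho$, the functional is unique up to scaling. These primes contribute at most $2np\cdot2/\rho\le0.04$. ∎

## 5. The choice of U.

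Fix an integer $1\le s\le n$, and let

$$k=\lceil2n/s\rceil,\qquad\beta=P^k,\qquad\text{so that}\quad|G|\le\beta^s. \tag{5.1}$$

We give two correctors with $T,\tau=O(k)$. The first is cheaper to construct, and the second is cheaper to apply.

### 5.1. Stored residuals.

Let $g_1,\dots,g_f$ be generators as in Lemma 4.2, and let $J=\lceil(4n+4)/k\rceil=O(s)$. Perform $Jk$ lifting steps on each $g_i$, and store every $k$th residual:

$$u_{i0}=g_i,\qquad u_{ij}=r_{jk}\quad(1\le j\le J).$$

These $d=f(J+1)=\tilde O(s)$ vectors are the columns of $U$. By Lemma 2.1, $\|u_{ij}\|_\infty\le3P^2$ and

$$u_{ij}-\beta u_{i,j+1}=M\zeta_{ij},\qquad\zeta_{ij}\in\{0,\dots,\beta-1\}^n\quad(0\le j<J). \tag{5.2}$$

The vectors $\zeta_{ij}$ are not stored.

We also compute the $f\times f$ matrix $\Phi=(g_i^{\mathrm T}M^{-1}g_l)$. Taking inner products of the $g_i$ with the digits as they appear gives $\Phi$ modulo $\beta^J\ge P^{4n+4}$. Its entries have odd denominators at most $P^{2n}$ and numerators of absolute value at most $P^{2n+3}$. Rational reconstruction therefore recovers them exactly, in $\tilde O(nw)$ bit operations [25].

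Let $D$ be their least common denominator, which divides $\det M$. By (4.1), $Dg_i\sim0$ for all $i$. Hence $Dv\sim0$ for every $v\in\mathbf Z^n$.

THEOREM 5.1. *The data $U,\Phi,D$ give a corrector with $T=k+2$ and $\tau=k+6$. Its procedure takes $\tilde O(nw)$ bit operations and returns $y$ with entries in $\{0,\dots,\beta-1\}$.*

*Proof.* Let $a_{ij}=\zeta_{ij}^{\mathrm T}c$. Since $Mz\equiv c\pmod{P^T}$ and $M$ is symmetric, (5.2) gives

$$a_{ij}\equiv u_{ij}^{\mathrm T}z-\beta u_{i,j+1}^{\mathrm T}z\pmod{P^T}.$$

As $|a_{ij}|\le\beta P<P^T/2$, all the $a_{ij}$ are obtained from $U^{\mathrm T}z$.

Next, $h_i=Dg_i^{\mathrm T}M^{-1}c$ is an integer with $|h_i|\le P^{2n+3}<\beta^J/2$. From (5.2),

$$g_i=M\sum_{j<J}\beta^j\zeta_{ij}+\beta^Ju_{iJ},\qquad\text{so that}\qquad h_i\equiv D\sum_{j<J}\beta^ja_{ij}\pmod{\beta^J}.$$

This determines $h=(h_i)$.

Now solve $(D\Phi)\gamma\equiv h\pmod D$ for $\gamma\in\mathbf Z^f$. A solution exists because the $g_i$ generate $G$. By (4.1), every solution satisfies $c\sim\sum_i\gamma_ig_i$. Solving the system takes a number of arithmetic and extended gcd operations modulo $D$ which is polynomial in $f$ [24].

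Finally, put $y_{i0}=0$ and expand in base $\beta$:

$$(P^\tau\beta^J\gamma_i)\bmod D=\sum_{j=1}^Jy_{ij}\beta^{J-j},\qquad0\le y_{ij}<\beta .$$

By (5.2), $u_{ij}\sim\beta^{J-j}u_{iJ}$. Therefore

$$Uy\sim\sum_iP^\tau\gamma_i\beta^Ju_{iJ}\sim P^\tau\sum_i\gamma_ig_i\sim P^\tau c .$$

Also $\|Uy\|_2\le3P^2\sqrt n\,fJ\beta\le P^{k+3}$, which proves (3.2). The procedure uses $\tilde O(s)$ operations on integers of $O(kw)$ bits and $\tilde O(1)$ operations on integers of $O(nw)$ bits. ∎

### 5.2. A product of sparse matrices.

The matrix $U$ above is dense, and multiplying it by vectors with $k$ digits dominates the work in the sparse case. We now construct $U=\Gamma^{\mathrm T}V$, where $\Gamma$ and $V$ have $\tilde O(nw)$ nonzeros.

Let $\langle x\rangle$ denote the distance from $x$ to the nearest integer, and let $\mathrm e(x)=\exp(2\pi\mathrm ix)$.

For $a=0,\dots,\lfloor\log_2n\rfloor$, let $\Gamma_a$ have $256\cdot2^ap$ independent rows. Each row is a sum of $\lceil n/2^a\rceil$ independent terms. Each term is a uniformly chosen coordinate vector multiplied by an independent uniform element of $\{0,\dots,P^3-1\}$. Stack the $\Gamma_a$ to form $\Gamma$.

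LEMMA 5.2. *With probability at least $0.99$, for every nonzero $\theta\in\Theta$ there is an $a$ such that the average of $\cos(2\pi\theta^{\mathrm T}\gamma)$ over the rows $\gamma^{\mathrm T}$ of $\Gamma_a$ is at most $3/4$.*

*Proof.* Suppose that $\langle\theta_i\rangle<P^{-2}$ for all $i$. For the representative of $\theta$ nearest the origin, the integer vector $M\theta$ then satisfies $\|M\theta\|_\infty<1$. Hence $\theta=0$.

Let $\eta=P^{-2}/2$, and call coordinate $i$ *heavy* if $\langle\theta_i\rangle\ge\eta$. Every nonzero $\theta$ has a heavy coordinate. Divide $\mathbf R/\mathbf Z$ into intervals of length $\eta$. By the preceding paragraph, applied to a difference, $\theta$ is determined by its set of heavy coordinates and the intervals containing them. Thus at most $(1+n/\eta)^t\le P^{3t}$ elements have at most $t$ heavy coordinates.

Let the number of heavy coordinates of $\theta$ lie in $[2^a,2^{a+1})$. For heavy $i$, summing a geometric series gives

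$$\Big|P^{-3}\sum_{j=0}^{P^3-1}\mathrm e(j\theta_i)\Big|\le\frac1{2P^3\eta}=\frac1P .$$

Consequently, a row $\gamma^{\mathrm T}$ of $\Gamma_a$ satisfies

$$|\mathbf E\,\mathrm e(\theta^{\mathrm T}\gamma)|\le\Big(1-\frac{2^a}n\Big(1-\frac1P\Big)\Big)^{n/2^a}\le\frac12 .$$

By Hoeffding's inequality, the average cosine exceeds $3/4$ with probability at most $\exp(-8\cdot2^ap)\le P^{-8\cdot2^a}$. There are at most $P^{6\cdot2^a}$ such $\theta$, and $\sum_aP^{-2\cdot2^a}<0.01$. ∎

Fix such a $\Gamma$. Define a random vector $u$ by choosing $6kp$ rows uniformly from each $\Gamma_a$, multiplying each by $-1$, $0$, or $1$ with probabilities $1/4$, $1/2$, $1/4$, and adding them. All choices are independent.

Each chosen row contributes to $\mathbf E\,\mathrm e(\theta^{\mathrm T}u)$ a factor equal to the average of $(1+\cos(2\pi\theta^{\mathrm T}\gamma))/2$ over its block. All factors lie in $[0,1]$. For $\theta\ne0$, at least $6kp$ of them are at most $7/8$. Hence

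$$0\le\mathbf E\,\mathrm e(\theta^{\mathrm T}u)\le(7/8)^{6kp}\le1/\beta\qquad(0\ne\theta\in\Theta). \tag{5.3}$$

Let $U$ consist of $d=2(s+\ell)+8$ independent copies $u_1,\dots,u_d$ of $u$. Then $U=\Gamma^{\mathrm T}V$, where $V$ has $\tilde O(dkp)=\tilde O(nw)$ nonzeros. The entries of $\Gamma$, $V$, and $U$ are words.

LEMMA 5.3. *With probability at least $0.9$,*

$$\max_j\langle\theta^{\mathrm T}u_j\rangle>\frac1{10\beta}\qquad\text{for all }0\ne\theta\in\Theta. \tag{5.4}$$

*Proof.* Let $\theta$ have order $q\ge2$, let $t=\min(q,\beta)$, and put

$$\varphi(x)=\Big|\frac1t\sum_{j=0}^{t-1}\mathrm e(jx)\Big|^2 .$$

If $\langle x\rangle\le1/(10\beta)$, then $\varphi(x)\ge\cos^2(\pi/10)>0.9$. Since $(j-j')\theta\ne0$ for distinct $j,j'<t$, expanding the square and using (5.3) gives $\mathbf E\varphi(\theta^{\mathrm T}u)\le1/t+1/\beta$. Therefore

$$\Pr\Big(\langle\theta^{\mathrm T}u\rangle\le\frac1{10\beta}\Big)\le\frac{1/t+1/\beta}{0.9}\le t^{-1/2}.$$

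The last step uses $\beta\ge8$ when $t\le4$, and $\beta\ge t$ when $t\ge5$. By (4.2) and (5.1), the probability that (5.4) fails is at most

$$\sum_{q\ge2}q^{\ell-d/2}+\beta^{s-d/2}\le\sum_{q\ge2}q^{-4}+\beta^{-4}<0.1 .\qquad∎$$

We use three facts about a lattice $\mathcal L$ of rank $d$, with successive minima $\lambda_i$ and dual $\mathcal L^*$.

- $\lambda_1(\mathcal L^*)\lambda_d(\mathcal L)\le d$ [3].
- $\mathcal L$ has a basis whose vectors have length at most $d\lambda_d(\mathcal L)$ [6, Chapter V].
- For an integer lattice, a basis with lengths at most $2^{d/2}\lambda_d(\mathcal L)$ can be computed in polynomial time [16].

THEOREM 5.4. *If (5.4) holds, then $U$ gives a corrector with $T,\tau=O(k)$. Its procedure multiplies by two stored $d\times d$ matrices with entries of $O(kw)$ bits. If $s\le\lceil\sqrt n\rceil$, these matrices can be computed from $M$ and $U$ in polynomial time.*

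*Proof.* By (5.4), the columns of $U$ satisfy (4.1) and generate $G$. Consider the dual pair of lattices

$$\mathcal L=\{y\in\mathbf Z^d:Uy\sim0\},\qquad\mathcal L^*=\mathbf Z^d+U^{\mathrm T}M^{-1}\mathbf Z^n .$$

A nonzero vector of $\mathcal L^*$ is either integral or congruent modulo $\mathbf Z^d$ to $U^{\mathrm T}\theta$ with $\theta\ne0$. Hence $\lambda_1(\mathcal L^*)>1/(10\beta)$, and so $\lambda_d(\mathcal L)\le10d\beta$.

It follows that $\mathcal L$ has a basis matrix $L$ with $\|L\|_2\le\beta^{O(1)}$. If $s\le\lceil\sqrt n\rceil$, then $d=O(kp)$, so the basis computed by [16] also satisfies this bound.

Choose $T,\tau=O(k)$ such that

$$P^T>2P\|L\|_2\|U\|_2,\qquad P^{\tau-3}\ge dP\|L\|_2^2\|U\|_2^2 .$$

Let $l_1^*,\dots,l_d^*$ be the columns of $L^{-\mathrm T}$. They lie in $\mathcal L^*$, and the columns of $U$ generate $G$. We can therefore choose $c_j\in\mathbf Z^n$ and then $y_j\in\mathbf Z^d$ with

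$$U^{\mathrm T}M^{-1}c_j-l_j^*\in\mathbf Z^d,\qquad Uy_j\sim P^\tau c_j .$$

After subtracting a vector of $\mathcal L$, we may assume that $y_j\in L[0,1)^d$. Then $Y=[y_1,\dots,y_d]$ satisfies $\|Y\|_2\le d\|L\|_2$. An initial basis of $\mathcal L$ and the vectors $c_j,y_j$ are found in polynomial time by Hermite normal form computations [13]. We store only $L$ and $Y$.

Given $c$, put $a=L^{\mathrm T}U^{\mathrm T}M^{-1}c=(M^{-1}UL)^{\mathrm T}c$. Since $M^{-1}UL$ is an integer matrix, $a$ is integral and

$$a\equiv L^{\mathrm T}(U^{\mathrm T}z)\pmod{P^T}.$$

Moreover, $\|a\|_2\le P\|L\|_2\|U\|_2<P^T/2$. The procedure recovers $a$ as a symmetric residue and returns $y=Ya$.

To verify (3.2), note that $U^{\mathrm T}M^{-1}c=\sum_ja_jl_j^*$. Thus $U^{\mathrm T}M^{-1}(c-\sum_ja_jc_j)$ is integral, and (4.1) gives $c\sim\sum_ja_jc_j$. Hence $Uy\sim P^\tau c$. Finally, $\|Uy\|_2\le\|U\|_2\|Y\|_2\|a\|_2\le P^{\tau-3}$. ∎

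## 6. Required memory and work.

We now collect the costs. Memory bounds exclude $A$ itself and $O(1)$ vectors of $m$ words.

### 6.1. Overdetermined case.

THEOREM 6.1. *Let $0\ne A\in\mathbf Z^{m\times n}$, $m\ge n$, and $\varepsilon$ satisfy (1.2), and let $1\le s\le n$. There is a randomized setup which takes $\tilde O(n)$ products and $\tilde O(n^2w)$ further bit operations, and for which the following holds with probability at least $4/5$.*

*For every $b\in\mathbf Z^m$ with $\|b\|_2\le\Omega$, Method 3.1 returns an $\varepsilon$-solution using $O(n/s)$ products and $\tilde O(n^2w)$ further bit operations. For $s=\lceil\sqrt n\rceil$, the latter number is $\tilde O(n^{1.626}w)$ with fast matrix multiplication. Both the setup and the method run in $\tilde O(nsw)$ bits of memory.*

*Proof.* Use the corrector of section 5.1. The conclusions of Lemmas 4.1 and 4.2 hold together with probability at least $0.9$, and do not involve $b$. Theorems 5.1 and 3.2 then give correctness and the number of products for each $b$.

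The setup consists of $fJk=\tilde O(n)$ lifting steps, each with $f$ inner products, followed by the reconstruction of $\Phi$. It stores $\tilde O(s)$ vectors of words and $\tilde O(1)$ integers of $O(nw)$ bits.

In line 2 of Method 3.1, we have $U^{\mathrm T}z=\sum_tP^tU^{\mathrm T}\xi_t$. In line 4, write $y=\sum_{t<k}P^ty^{(t)}$ in base $P$. Then use $e_t=-Uy^{(t)}$ for $t<k$, $e_\tau=c$, and $e_t=0$ otherwise. In both lines, process the digits in batches of at most $s$. This takes $\tilde O(ns)$ words of memory and $\tilde O(nsk)=\tilde O(n^2)$ operations on words.

For $s=\lceil\sqrt n\rceil$, these computations amount to $\tilde O(1)$ matrix multiplications whose three dimensions are $s,s,s^2$ in some order. Each takes $O(s^{3.252})$ operations [15]. A fixed bilinear algorithm, applied recursively, lengthens the operands by only $O(\log n)$ bits. ∎

The choice $s=1$ solves (1.1) from scratch with $\tilde O(n)$ products and $\tilde O(n)$ words. Up to logarithmic factors, this is the worst-case step count of full GMRES together with the memory of CGLS.

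THEOREM 6.2. *Under the assumptions of Theorem 6.1, there is a randomized setup which stores $\tilde O(nsw+nw^2)$ bits, and for which the following holds with probability at least $4/5$.*

*For every $b\in\mathbf Z^m$ with $\|b\|_2\le\Omega$, Method 3.1 returns an $\varepsilon$-solution using $O(n/s)$ products and*

$$\tilde O\big(nsw+n^2w^2/s\big)$$

*further bit operations. If $s\le\lceil\sqrt n\rceil$, the setup takes $O(n)$ products and further time polynomial in $n$ and $w$.*

*Proof.* Form $M$ with $O(n)$ products, construct the corrector of section 5.2, and then discard the explicit $M$. The conclusions of Lemmas 4.1, 5.2, and 5.3 hold together with probability at least $0.85$. Theorems 5.4 and 3.2 give correctness.

The matrices $\Gamma$ and $V$ occupy $\tilde O(nw^2)$ bits. Applying them or their transposes to vectors with entries of $O(kw)$ bits costs $\tilde O(nw\cdot kw)=\tilde O(n^2w^2/s)$. Storing and applying $L$ and $Y$ costs $\tilde O(d^2kw)=\tilde O(nsw)$. ∎

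Let $\nu$ be $m$ plus the number of nonzeros of $A$, so that a product costs $\tilde O(\nu w)$. With $s=\lceil\sqrt n\rceil$, Theorem 6.2 gives $\tilde O(\nu\sqrt n\,w^2)$ bit operations for each $b$ after a polynomial-time setup. If $\nu\le n^2$, the choice $s=\lceil\sqrt\nu\rceil$ gives $\tilde O(n\sqrt\nu\,w^2)$, but we then have no polynomial bound for the setup.

Table 6.1 summarizes the sparse case.

TABLE 6.1. *Bit operations and bits of memory in the sparse case, omitting logarithmic factors.*

| Method | Setup | Memory | Each $b$ |
|---|---|---|---|
| Complete factorization, worst case | polynomial | $n^2$ | $n^2$ |
| Theorem 6.1, $s=1$ | $n^2$ | $n$ | $n^2$ |
| Theorem 6.1, $s=\lceil\sqrt n\rceil$ | $n^2$ | $n^{3/2}$ | $n^{1.626}$ |
| Theorem 6.2, $s=\lceil\sqrt n\rceil$ | polynomial | $n^{3/2}$ after setup | $n^{3/2}$ |

### 6.2. Underdetermined case.

COROLLARY 6.3. *If $m<n$, the bounds of Theorems 6.1 and 6.2 hold with $m$ and $n$ interchanged.*

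*Proof.* Perform the setup for $A^{\mathrm T}$, so that $M=E+PAA^{\mathrm T}$ has order $m$. Transposing Lemma 3.1 gives $\|PA^{\mathrm T}M^{-1}-A^\dagger\|_2\le4\Omega^{-5}$.

If $A^{\mathrm T}b=0$, return zero. Otherwise run lines 2 to 6 of Method 3.1 with $c=b$, and multiply the result by $A^{\mathrm T}$. By the first claim of Theorem 3.2, the error is at most $5\Omega^{-4}$. Then (1.3) follows as in the proof of that theorem. ∎

### 6.3. Comparison with RIF.

In [11], RIF gives $B=ZZ^{\mathrm T}A^{\mathrm T}$ for a sparse nonsingular $Z$, after absorbing the diagonal factor. The convergence rate bounds there depend on $\kappa(AZ)$. The following observation shows that no choice of ordering or dropping rule makes this number small for all problems with subquadratic fill.

PROPOSITION 6.4. *There is a constant $\delta>0$ with the following property. For all large even $n$ and all integers $t\ge1$, there is an integer matrix $A$ with $n$ independent columns, $O(n)$ rows and nonzeros, entries at most $t$, and $\kappa(A)=O(t\sqrt n)$, such that every nonsingular $Z\in\mathbf R^{n\times n}$ with $\kappa(AZ)<t/n$ has at least $\delta n^2$ nonzeros.*

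*Proof.* Let $S\in\{0,1\}^{(n/2)\times n}$ be the adjacency matrix of an unbalanced expander with a constant number of ones per column. By [5], it can be chosen so that $\|Sz\|_1\ge\|z\|_1$ whenever $z$ has at most $2\delta n$ nonzeros. For such $z$, we have $\|z\|_2\le\sqrt n\|Sz\|_2$. Put

$$A=\begin{bmatrix}tS\\ \mathrm I\end{bmatrix}.$$

Scale $Z$ so that the smallest singular value of $AZ$ is 1. Then $ZZ^{\mathrm T}\succeq(t^2S^{\mathrm T}S+\mathrm I)^{-1}$, so $Z$ has at least $n/2$ singular values that are at least 1.

A column of $Z$ with at most $2\delta n$ nonzeros has norm at most $\sqrt n\,\kappa(AZ)/t<1/\sqrt n$. These columns together form a matrix of norm less than 1. The remaining columns must therefore have rank at least $n/2$, and each has more than $2\delta n$ nonzeros. ∎

For $t=n^{10}$, say, these problems belong to the sparse case. Theorem 6.2 solves them to any inverse polynomial accuracy with $\tilde O(n^{3/2})$ stored bits.

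## 7. Conclusions.

For least squares problems with integer data, of any shape and rank, we constructed an approximation $B$ to $A^\dagger$ and an inner iteration which applies it. For $m\ge n$, storing $\tilde O(ns)$ words reduces the number of products for each right-hand side to $O(n/s)$, and the randomized setup takes $\tilde O(n)$ products. The condition number enters only through the word length.

In the sparse case, both the memory and the work for each right-hand side become subquadratic. After a polynomial-time setup, both are $\tilde O(n^{3/2})$.

The method requires exact products, and we have not assessed its practical speed. It remains open whether the tradeoff between memory and products is optimal, and whether the $\tilde O(n^2)$ setup and the $\tilde O(n^{3/2})$ cost per right-hand side can be attained together.

## REFERENCES

[1] N. Alon and Y. Roichman, *Random Cayley graphs and expanders*, Random Structures Algorithms, 5 (1994), pp. 271–284.

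[2] H. Avron, P. Maymounkov, and S. Toledo, *Blendenpik: Supercharging LAPACK's least-squares solver*, SIAM J. Sci. Comput., 32 (2010), pp. 1217–1236.

[3] W. Banaszczyk, *New bounds in some transference theorems in the geometry of numbers*, Math. Ann., 296 (1993), pp. 625–635.

[4] M. Benzi and M. Tůma, *A robust preconditioner with low memory requirements for large sparse least squares problems*, SIAM J. Sci. Comput., 25 (2003), pp. 499–512.

[5] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, *Combining geometry and combinatorics: A unified approach to sparse signal recovery*, in Proc. 46th Allerton Conference, 2008.

[6] J. W. S. Cassels, *An Introduction to the Geometry of Numbers*, Springer, Berlin, 1959.

[7] J. D. Dixon, *Exact solution of linear equations using p-adic expansions*, Numer. Math., 40 (1982), pp. 137–141.

[8] W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann, and G. Villard, *Faster inversion and other black box matrix computations using efficient block projections*, in Proc. ISSAC, 2007.

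[9] W. Eberly, M. Giesbrecht, and G. Villard, *On computing the determinant and Smith form of an integer matrix*, in Proc. FOCS, 2000.

[10] A. Gál, K. A. Hansen, M. Koucký, P. Pudlák, and E. Viola, *Tight bounds on computing error-correcting codes by bounded-depth circuits with arbitrary gates*, IEEE Trans. Inform. Theory, 59 (2013), pp. 6611–6627.

[11] K. Hayami, J.-F. Yin, and T. Ito, *GMRES methods for least squares problems*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2400–2430.

[12] E. Kaltofen and G. Villard, *On the complexity of computing determinants*, Comput. Complexity, 13 (2004), pp. 91–130.

[13] R. Kannan and A. Bachem, *Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix*, SIAM J. Comput., 8 (1979), pp. 499–507.

[14] J. A. Kelner, *Solving linear systems in $\tilde O(mn\log(\kappa/\varepsilon))$ bit operations*, preprint, 2026. Cited from memory and not verified; no proof above depends on it.

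[15] F. Le Gall and F. Urrutia, *Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor*, in Proc. SODA, 2018.

[16] A. K. Lenstra, H. W. Lenstra, Jr., and L. Lovász, *Factoring polynomials with rational coefficients*, Math. Ann., 261 (1982), pp. 515–534.

[17] R. J. Lipton, D. J. Rose, and R. E. Tarjan, *Generalized nested dissection*, SIAM J. Numer. Anal., 16 (1979), pp. 346–358.

[18] Y. Liu, H.-A. Nguyen, and J. Yang, *Numerical linear algebra in linear space*, preprint, 2025.

[19] D. Micciancio and C. Peikert, *Trapdoors for lattices: Simpler, tighter, faster, smaller*, in Proc. EUROCRYPT, 2012.

[20] C. Musco, C. Musco, and A. Sidford, *Stability of the Lanczos method for matrix function approximation*, in Proc. SODA, 2018.

[21] Z. Nie, *Matrix anti-concentration inequalities with applications*, in Proc. STOC, 2022.

[22] R. Peng and S. Vempala, *Solving sparse linear systems faster than matrix multiplication*, in Proc. SODA, 2021.

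[23] A. Storjohann, *The shifted number system for fast linear algebra on integer matrices*, J. Complexity, 21 (2005), pp. 609–650.

[24] A. Storjohann and T. Mulders, *Fast algorithms for linear algebra modulo N*, in Proc. ESA, 1998.

[25] X. Wang and V. Y. Pan, *Acceleration of Euclidean algorithm and rational number reconstruction*, SIAM J. Comput., 32 (2003), pp. 548–556.
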